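# Who Should Enforce Group Suppression? Peer-to-Peer Stability with Legacy Peers

Claude

*Autonomous unpublished manuscript*

## I. Abstract

The group suppression protocol of Bilgen and Wagner counters the missing piece syndrome by asking peers with the most common piece profile to withhold uploads. We ask what happens when a fraction $\varepsilon$ of the arriving peers are *legacy peers* who ignore this rule. We work in the Hajek–Zhu model, with uniformly random contacts, non-persistent peers, arrival rate $\lambda$, seed rate $U_s$ and any number $k\ge2$ of pieces. The answer depends on which end of a transfer enforces the rule.

For the decentralized protocol, whose seed serves recent arrivals, we find the exact stability condition, leaving open only the case of equality. As $\varepsilon\to0$, the transition from stability to transience occurs at $\lambda=(k-1)U_s/(k\varepsilon)+O(1)$. Moreover, no protocol in this model that controls only uploads is stable when $\varepsilon\lambda>kU_s$, even with full knowledge of the network. In contrast, if the downloader runs the test of the decentralized protocol, the network is stable at every arrival rate for every $\varepsilon<1$. For $k\ge3$, this holds without any peer ever declining its last piece.

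**Index Terms:** peer-to-peer, stability, group suppression, partial deployment, legacy peers, missing piece.

## II. Introduction

A peer-to-peer network relies on the users who are downloading a file to supply most of its upload capacity. That capacity is wasted when nearly all users hold the same pieces. Hajek and Zhu [2] showed that this happens when contacts are uniformly random and peers are *non-persistent*, that is, leave on completing the file. If the arrival rate $\lambda$ exceeds the seed's rate $U_s$, a *one club* of peers, all lacking the same single piece, grows without bound. A newcomer who obtains the missing piece soon gets the others from the club, and leaves before it has done much good.

Bilgen and Wagner [1] proposed *group suppression* as a remedy. A peer whose piece profile is the most common one refuses to serve peers that hold no more pieces than it does. They proved stability for two pieces when peers know the state of the network. They also introduced and simulated a decentralized version, in which a peer looks only at its last three contacts.

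A distinctive feature of their design is that the *uploader* refuses. Earlier stable protocols [4], [5] ask the downloader to turn down useful pieces. Bilgen and Wagner observe that the two choices are equivalent under perfect information. They prefer the uploader because it has less at stake, particularly when the piece would complete the downloader's file.

This comparison supposes that every peer runs the protocol. A new protocol, however, has to coexist with old clients. We therefore let a fraction $\varepsilon$ of the arrivals be *legacy peers*, who upload whenever they can and accept whatever they are offered. How much load can group suppression then carry, and which side should enforce it? We obtain three answers, each for every $k\ge2$.

1. With uploader enforcement, the decentralized protocol is stable at all arrival rates if and only if $\varepsilon=0$. For $\varepsilon>0$ we find its stability condition in terms of a finite Markov chain, apart from the case of equality.
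2. Under uniformly random contacts, every protocol whose peers accept all offers fails once $\varepsilon\lambda>kU_s$. For small $\varepsilon$, group suppression with a rarest-first seed comes within an additive constant of the best protocol that cannot recognize empty legacy peers.
3. With downloader enforcement, and the same test and seed, any positive fraction of compliant peers gives stability at all arrival rates. For $k\ge3$ nobody is asked to decline a last piece.

The reason for the asymmetry is that a holder of the rare piece must be kept from finishing too soon. Uploaders can arrange this only by acting together, whereas a downloader can arrange it alone.

The closest quantitative work is that of de Souza e Silva *et al.* [8]. There, all peers lacking one piece lower their upload rate from $\mu$ to $\mu'$, and the seed gives the rarest piece to newcomers. A model that assumes an infinite one club yields the throughput estimate $((k-2)\mu/\mu'+2)U_s$ when all of the seed's uploads reach newcomers. An approximate queueing network refines this estimate. Our threshold has a similar form, with $\varepsilon$ in the role of $\mu'/\mu$, and rests on the same count of the uploads made by a holder of the rare piece. Here the slowdown depends on the changing composition of the network, and we prove recurrence and transience for the actual process.

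Section II-A reviews other related work. Section III gives the model and the Main Theorem, Section IV treats arbitrary uploader-side protocols, and Section V concludes. Complete proofs are in the Appendix.

### A. Other Related Work

Zhu and Hajek [3] proved stability at all arrival rates when peers stay long enough after completion to upload one more piece on average. Obtaining a similar effect by declining downloads is an idea of Reittu [4], developed by Oğuz, Anantharam and Norros [5]. Mode suppression [6] and rarest-first with probabilistic mode suppression [7] are stable and scalable for any number of pieces. The guarantees in [5]–[7] assume that every peer follows the protocol.

From [2] we take the separation of the one club from the remaining peers, and the method of proving transience through bounds that hold at all times with positive probability. Our potential function, the total number of missing pieces, is also used in [5]. State-dependent drift conditions [9] and averaging by the Poisson equation are standard tools.

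## III. Problem Setup, the Two Enforcement Rules and Main Theorem

The file has $k\ge2$ pieces, and a peer's *profile* is the set of pieces it holds. Empty peers arrive in a Poisson process of rate $\lambda>0$. Each is independently *legacy* with probability $\varepsilon$ and *compliant* otherwise, and keeps this *class*. A peer leaves as soon as it holds all pieces. Let $N$ be the number of peers, excluding the seed.

At rate $\mu>0$, each peer contacts a target chosen uniformly among the $N$ peers, itself included. If it has pieces that the target lacks, it offers one chosen uniformly. The transfer is instantaneous unless it is cancelled as described below.

Every peer keeps a *record* of the profiles that its last two targets had when it contacted them. A new peer's record is shorter, and the record is updated after each contact has been handled. Consider an offer from profile $A$ to profile $B$. A peer *flags* the offer if $|B|\le|A|$ and $A$ is strictly the most frequent profile among $A$, $B$ and the entries of that peer's record. We will use two consequences of this definition.

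- **(F1)** A peer with record $(A,A)$ flags the offer if $|B|\le|A|$.
- **(F2)** A peer whose record does not contain $A$ does not flag it.

Under **uploader enforcement**, a transfer is cancelled if the uploader is compliant and flags it. Under **downloader enforcement**, it is cancelled if the downloader is compliant and flags it, except that for $k\ge3$ a piece that completes the file is always accepted.

The seed keeps a list of the $r$ latest arrivals. At rate $U_s>0$ it serves the most recent of them that is still present. If none is present, it serves a uniformly chosen peer, if there is one. A *random seed* uploads a uniformly chosen useful piece. A *rarest-first seed* uploads a useful piece with the fewest copies, breaking ties uniformly.

Uploader enforcement with $\varepsilon=0$, $r=5$ and a random seed is the decentralized protocol of [1], with the current target counted as the latest of the three contacts.

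The network is a countable Markov chain. It has finitely many states for each value of $N$, and every state leads to the empty state. For $\varepsilon=0$ we exclude states containing legacy peers. We call the network *stable* if the empty state is positive recurrent, and *transient* if $N(t)\to\infty$ almost surely.

To state the threshold, we describe the seed's list in the presence of a very large one club that lacks piece $k$ and has legacy fraction $f$. Call pieces $1,\dots,k-1$ *common*, and call a peer *infected* if it holds piece $k$. Put $p(m)=1/m$ for the random seed and $p(m)=1$ for the rarest-first seed.

The *list chain* with parameter $f\in[0,1]$ has $r$ slots. A slot is vacant or holds a peer, described by whether it is infected and by its number $m$ of missing pieces. The transitions are as follows.

- At rate $\lambda$ the contents shift by one slot, those of slot $r$ are dropped, and an empty peer enters slot 1.
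- Each listed peer that lacks a common piece receives one at rate $\mu f$.
- At rate $U_s$ the first occupied slot is served. An uninfected peer receives piece $k$ with probability $p(m)$ and a common piece otherwise. An infected peer receives a common piece.

A peer that completes the file vacates its slot. This finite chain can reach the all-vacant state from every state, so it has a unique stationary law $\nu_f$. For $f>0$ and a state $\xi$, define

$$
v_f(\xi)=\begin{cases}
1 & \text{if all slots are vacant},\\
p(m)\left(1+\frac{m-1}{f}\right) & \text{if the first listed peer is uninfected and lacks } m \text{ pieces},\\
-1/f & \text{if the first listed peer is infected},
\end{cases}
$$

and let

$$
\Theta(f)=U_s\sum_\xi \nu_f(\xi)\,v_f(\xi).
$$

Note that $\Theta$ also depends on $\lambda$. For example, with $k=2$, $r=1$, a random seed and $s=\lambda+U_s+\varepsilon\mu$,

$$
\Theta(\varepsilon)=U_s\left[1+\frac{\lambda(1-\varepsilon)}{2\varepsilon s}-\frac{\lambda U_s(1+\varepsilon)}{2\varepsilon s^2}\right].
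$$

**Main Theorem:** Let $k\ge2$, $r\ge1$ and $\lambda,U_s,\mu>0$, and let the seed be random or rarest-first.

(a) Under downloader enforcement, the network is stable for every $\varepsilon<1$.

(b) Under uploader enforcement with $\varepsilon=0$, the network is stable.

(c) Under uploader enforcement with $\varepsilon>0$, the network is stable if $\lambda<\Theta(\varepsilon)$ and transient if $\lambda>\Theta(\varepsilon)$.

The transience statement in (c) also holds for $r=0$, where the seed chooses its target uniformly and $\Theta=U_s$. So without the seed's rule, any positive legacy fraction restores the Hajek–Zhu limit $U_s$. With the seed's rule, the threshold is nearly explicit.

**Corollary:** Consider uploader enforcement with $r\ge1$ and $\varepsilon>0$, and put

$$
\Lambda=p(k)\left(1+\frac{k-1}{\varepsilon}\right)U_s .
$$

The network is transient for all $\lambda>\Lambda$. There is $\varepsilon_0>0$, depending only on $k,r,U_s,\mu$, such that for $\varepsilon<\varepsilon_0$ it is stable for all $\lambda\le\Lambda-4(U_s+\varepsilon\mu)$.

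For instance, [1] simulates the decentralized protocol with $k=2$, $U_s=2$ and $\lambda=12$. If one peer in ten is legacy, then $\Lambda=11$ and this network is transient. With downloader enforcement it is stable even if only one peer in a thousand complies.

**Sketch of the proof of Main Theorem:** Let $W$ be the total number of pieces missing from all peers, so that $N\le W\le kN$. If $J(t)$ counts the transfers in $[0,t]$, then

$$
\mathbb E W(t)=W(0)+k\lambda t-\mathbb E J(t).\tag{1}
$$

We use a state-dependent drift criterion of the kind studied in [9].

**Foster–Lyapunov Proposition:** Suppose there is $\gamma_0>0$ such that, for all but finitely many initial states, some bounded stopping time $\tau$ satisfies

$$
\mathbb E W(\tau)\le W(0)-\gamma_0(1+\mathbb E\tau).\tag{2}
$$

Then the network is stable.

To see this, apply (2) repeatedly until the finite exceptional set is reached. Since $W\ge0$, the expected number of rounds plus their expected total duration is at most $W(0)/\gamma_0$. A finite set thus has finite mean hitting time from every state. Stability follows because every state has finitely many successors and leads to the empty state.

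We first show that a large network satisfies (2) in a fixed time unless it is *clogged*. This means that enforcement is by uploaders and the network is dominated by a one club with a substantial legacy fraction. Parts (a) and (b) follow.

In a clogged network with legacy fraction $f$, an infected peer downloads at rate about $\mu f$ and removes club members at rate about $\mu$. Infecting a peer that lacks $m$ pieces is therefore worth $1+(m-1)/f$ departures, while serving an infected peer costs $1/f$ departures. This explains $v_f$. We prove that the population changes at average rate $\lambda-\Theta(f)$ and that $f$ is driven toward $\varepsilon$, which gives (c). The details are in the Appendix.

## IV. Arbitrary Uploader-Side Protocols

One might hope that a better rule, such as removing legacy peers first, would restore stability at all arrival rates. We show that none does.

An *uploader-side protocol* keeps the arrivals, classes, uniformly random peer contacts and departures of Section III. Legacy peers always upload a useful piece when they have one, and every upload is accepted. At each contact made by a compliant peer, the protocol decides whether to upload a piece and which one. At each tick of the seed's clock, it may serve any one piece to any peer. These decisions may be randomized and may depend on the entire history of the network, including the classes of the peers.

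Call a protocol *anonymous* if it does not use the class of an empty peer. Equivalently, each class can be drawn when the peer receives its first piece.

**Converse Theorem:** Let $k\ge2$ and $\varepsilon\lambda>\kappa U_s$, where

- $\kappa=k$ for an arbitrary uploader-side protocol;
- $\kappa=k-1+\varepsilon$ if the protocol is anonymous;
- $\kappa=1$ if the seed, whichever peer it serves, uploads a uniformly chosen useful piece.

Then, from every initial state, $\liminf_{t\to\infty}N(t)/t>0$ with positive probability.

The third case includes both the centralized and the decentralized protocol of [1]. It says that the legacy arrivals by themselves must respect the Hajek–Zhu limit, however many compliant peers join them.

Uploader-enforced group suppression is anonymous, since an empty peer makes no offers. With a rarest-first seed it has $\Lambda=(k-1+\varepsilon)U_s/\varepsilon$, which is exactly the bound in the second case. By the Corollary, for small $\varepsilon$ it comes within $4(U_s+\varepsilon\mu)$ of the largest arrival rate that any anonymous uploader-side protocol can sustain.

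## V. Conclusion

Under full compliance, decentralized group suppression is stable whichever side enforces it. Under partial compliance the two sides differ sharply. In the random-contact model, any legacy fraction $\varepsilon>0$ limits every uploader-side protocol to arrival rates of order $U_s/\varepsilon$ for fixed $k$, and group suppression attains this order. With downloader enforcement, any positive compliant fraction removes the limit.

These results concern stability only. They do not bound sojourn times or make compliance individually rational, although for $k\ge3$ the temptation emphasized in [1], that of taking the last piece, does not arise. The case $\lambda=\Theta(\varepsilon)$ remains open, as does downloader enforcement with $r=0$.

## Appendix

We write $DZ$ for the drift of a jump process $Z$, that is, its expected rate of change given the past. The processes and rates below are bounded by polynomials in $N(0)$ plus the number of arrivals, so $Z(t)-Z(0)-\int_0^tDZ\,ds$ is a square-integrable martingale.

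Throughout, $f$ is the current fraction of legacy peers. We consider sequences of initial states with $N(0)=n\to\infty$, where $n$ may run through any infinite set of integers. Constants do not depend on $n$, and "w.h.p." means with probability tending to one.

### A. Networks that are not clogged

A sequence of initial states is *convergent* if the empirical distribution of profiles tends to some $\pi$ and the legacy fraction tends to some $f_0$. Every infinite set of states contains a convergent sequence. Such a sequence is *$\delta$-clogged* if enforcement is by uploaders, $\pi$ is concentrated on one profile of size $k-1$, and $f_0\ge\delta$.

Given a profile $A$, let $Y$ count the peers with other profiles. A peer's *staleness* is the number, 0, 1 or 2, of further contacts with $A$-peers needed to make its record $(A,A)$. Let $S$ be the total staleness. Whenever $Y\le N/2$,

$$
DS\le 2\lambda+2\mu Y-\mu S/4.\tag{3}
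$$

Indeed, an arrival adds 2. Contacts whose target is not an $A$-peer occur at rate $\mu Y$ and add at most 2 each. At least $S/2$ peers are stale, and each contacts an $A$-peer at rate at least $\mu/2$. Departures cannot increase $S$.

**Lemma 1:** Let $r\ge1$, and assume $\varepsilon<1$ if enforcement is by downloaders. There are $T\ge1$ and $\delta>0$ such that every convergent sequence that is not $\delta$-clogged satisfies

$$
\limsup_n\mathbb E J(T)>(k\lambda+1)T.
$$

**Proof:** We choose $T$ and $\delta$ in Case 2, using only the model parameters. Suppose the conclusion fails. Let $\sigma$ be the first time at which the number of arrivals plus transfers reaches $\sqrt n$. By Markov's inequality, $\sigma>T$ w.h.p. Before $\sigma$, the profile distribution and the legacy fraction are within $o(1)$ of $\pi$ and $f_0$.

We use the following elementary fact. Suppose each event in a fixed finite sequence has intensity bounded below when its turn comes, and the events that could interrupt the sequence have total intensity bounded above. Then the sequence is completed within unit time with probability bounded below. Our intensity bounds hold only before $\sigma$, which costs an additive $o(1)$.

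**Case 1:** $\pi$ charges two distinct profiles.

Label them $A$ and $B$ so that $A\not\subseteq B$. Under uploader enforcement, an $A$-peer that contacts three $B$-peers in succession uploads at the third contact, by (F2). Under downloader enforcement, a $B$-peer that contacts two $B$-peers and is then contacted by an $A$-peer accepts the offer, again by (F2). If the peer's profile changes earlier, it has already taken part in a transfer.

Thus a positive fraction of the initial peers each take part in a transfer by time 1 with probability bounded away from zero. A transfer involves at most two peers, so $\mathbb EJ(1)\to\infty$. This is a contradiction.

**Case 2:** $\pi$ is concentrated on one profile $A$.

By (3), on $[0,T\wedge\sigma]$ the process $e^{\mu t/4}S(t)$ is at most $2n+o(n)$ plus a martingale of variance $O(n)$. By Doob's inequality, w.h.p.

$$
S(t)\le3e^{-\mu t/4}N(t)\quad\text{for all }t\le T\wedge\sigma.\tag{4}
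$$

Redefine $\sigma$ to stop also when this inequality first fails. We still have $\sigma>T$ w.h.p.

Let $T$ be a multiple of 4. For each integer $j\in[T/4,T/2)$, let $E_j$ be the event that the following occur in order during $[j,j+1]$ and before $\sigma$:

1. A peer $u$ arrives, and it is compliant if enforcement is by downloaders.
2. The peer $u$ contacts two $A$-peers.
3. The seed gives $u$ a piece $i\notin A$.
4. Another $r$ peers arrive.

We also require that no other arrival, seed contact or contact involving $u$ occurs between time $j$ and the end of this sequence. At step 3, $u$ is the latest arrival, so that step has intensity at least $U_s/k$. For the rarest-first seed this holds because the rarest piece lies outside $A$. Interruptions have intensity at most $\lambda+U_s+2\mu$. Hence $\mathbb P(E_j)\ge q-o(1)$, where $q>0$ depends only on the model parameters.

After these steps, $u$ is off the list, has profile $\{i\}$ and has record $(A,A)$. From then on, call $u$ *spoiled* as soon as one of the following happens:

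- it contacts, or is contacted by, a peer whose profile is not $A$;
- the seed contacts it;
- $|A|=k-1$ and it receives a piece.

An unspoiled $u$ is still present. When $|A|\le k-2$ this is because its profile stays inside $A\cup\{i\}$. It also keeps the record $(A,A)$.

Before $\sigma$, the first two causes of spoiling have intensity $o(1)$. For the third, let $|A|=k-1$. Under downloader enforcement, $u$ declines every offer from an $A$-peer by (F1), and the exception for last pieces does not apply. Under uploader enforcement, (F1) shows that an $A$-peer serves $u$ only if it is legacy or stale, and $f_0<\delta$ because the sequence is not clogged. By (4), the intensity of spoiling is in all cases at most

$$
\mu\left(\delta+3e^{-\mu T/16}\right)+o(1).
$$

Now choose $T\ge1/\mu$ so large that $3\mu Te^{-\mu T/16}\le1/4$ and $q\mu T/32>k\lambda+1$. Put $\delta=1/(4\mu T)$. With probability at least $q/2-o(1)$, the event $E_j$ occurs, $\sigma>T$, and $u$ is unspoiled at time $T$.

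By (F2), an unspoiled $u$ makes a transfer whenever it contacts an $A$-peer that is not stale. Before $\sigma$, it therefore uploads at rate at least $\mu/2$. Different values of $j$ give different peers. Counting their uploads in $[T/2,T]$ gives

$$
\liminf_n\mathbb EJ(T)\ge\frac T4\cdot\frac q2\cdot\frac\mu2\cdot\frac T2>(k\lambda+1)T,
$$

a contradiction. ∎

**Proof of parts (a) and (b):** Suppose (2), with $\tau=T$ and $\gamma_0=1/2$, fails at infinitely many states. Take a convergent sequence of them. In either part it is not clogged. By Lemma 1 and (1), infinitely many of its terms satisfy

$$
\mathbb EW(T)\le W(0)-T\le W(0)-(1+T)/2.
$$

This is a contradiction, so the Foster–Lyapunov Proposition applies. ∎

### B. Estimates near a one club

From now on $A=\{1,\dots,k-1\}$. We call the $A$-peers *club members* and the other $Y$ peers *outsiders*. Every outsider lacks a common piece. A club member never becomes an outsider, since any download makes it leave.

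Every transfer between peers involves an outsider. Arrivals and transfers therefore have total intensity at most

$$
\lambda+U_s+2\mu Y.\tag{5}
$$

Fix stopping times $\tau=\tau_n$, possibly infinite. A process $Z$ is *negligible* if

$$
\sup_{t\le\tau}\frac{|Z(t)|}{n+t}\to0\quad\text{in probability}.
$$

The running supremum of $|Z|$ is then negligible too. We write $Z\simeq Z'$ if $Z-Z'$ is negligible.

A nonnegative process $V$ is *light* if, for some constant $C$, both of the following hold:

- $\mathbb E\int_0^{t\wedge\tau}V\,ds\le C(n+t)$ for all $t$;
- w.h.p., $\int_0^tV\,ds\le C(n+t)$ for all $t\le\tau$.

**Lemma 2:**

(i) If $Z$ has bounded jumps and a light jump intensity, then $Z(t)\simeq Z(0)+\int_0^tDZ\,ds$.

(ii) Let $R\ge0$ have bounded jumps and $R(0)=O(n)$. Suppose that before $\tau$ it satisfies $DR\le V-\theta R$ and has jump intensity $O(V+R)$, where $V$ is light and $\theta>0$ is constant. Then $R$ is light. If also $V$ is constant and $R(0)=o(n)$, then $R$ is negligible.

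(iii) Consider any uploader-side protocol with $Y(0)=o(n)$. Suppose that before $\tau$ legacy club members make up at least a constant fraction $\ell>0$ of the peers. Then $Y$ is light and negligible.

**Proof:** (i) Let $M$ be the martingale part of $Z$, stopped at $\tau$. Then $\mathbb EM(t)^2=O(n+t)$. For $\eta>0$ and $j\ge0$, Doob's inequality gives

$$
\mathbb P\Big(\sup_{t\le2^jn}|M(t)|>\eta2^{j-1}n\Big)=O\big(\eta^{-2}2^{-j}n^{-1}\big).
$$

Summing over $j$ shows that $M$ is negligible. Only the expectation bound in the definition of lightness was used.

(ii) Taking expectations gives $\theta\,\mathbb E\int_0^{t\wedge\tau}R\,ds\le R(0)+\mathbb E\int_0^{t\wedge\tau}V\,ds$. By the proof of (i), the martingale part $M$ of $R$ is negligible. The pathwise bound $\theta\int_0^tR\,ds\le R(0)+\int_0^tV\,ds+M(t)$ then shows that $R$ is light.

If $V$ is constant, the drift is nonpositive whenever $R\ge V/\theta$. Considering the last time before $t$ at which $R<V/\theta$, or time 0 if there is none, gives $R(t)\le R(0)+O(1)+2\sup_{s\le t}|M(s)|$.

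(iii) Let $R$ be the total number of missing common pieces, so that $Y\le R\le kY$. Every outsider receives common pieces at rate at least $\mu\ell$. Hence $DR\le k\lambda-\mu\ell R/k$. Now apply (5) and (ii). ∎

### C. Clogged networks

Assume uploader enforcement, $\varepsilon>0$ and $r\ge0$. Fix $a_0\in(0,\varepsilon]$ and $c\in(0,1)$. Consider initial states with $Y(0)=o(n)$ and $f(0)\ge a_0-o(1)$. Let $\tau$ be the first time at which

$$
N(t)\le c(n+t),\qquad f(t)\le a_0/2,\qquad\text{or}\qquad Y(t)\ge a_0N(t)/4.\tag{6}
$$

Before $\tau$, legacy club members make up at least a fraction $a_0/4$ of the peers. By Lemma 2(iii), $Y$ is light and negligible. For a constant $a$, put $Z_a=N(f-a)$, and let

$$
\alpha_0=\lambda\left(\frac{\lambda}{\lambda+U_s}\right)^r.
$$

**Lemma 3:** In this setting,

$$
N(t)\simeq n+\int_0^t\big(\lambda-\Theta(f(s))\big)\,ds.\tag{7}
$$

Moreover, for $t\le\tau$ and up to negligible terms,

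$$
\begin{aligned}
Z_a(t)&\ge\min\{0,\ Z_a(0)+(\varepsilon-a)\alpha_0t\}&&\text{if }a\le\varepsilon,\\
Z_a(t)&\le\max\{0,\ Z_a(0)-(a-\varepsilon)\alpha_0t\}&&\text{if }a\ge\varepsilon.
\end{aligned}\tag{8}
$$

**Proof:** The jump intensity of $S$ is $O(1+Y+S)$, so $S$ is light by (3) and Lemma 2(ii). Put

$$
\rho=\frac{(1+Y)(1+Y+S)}{N}.
$$

Since $\sup_{t\le\tau}(1+Y)/N\to0$ in probability, $\int_0^t\rho\,ds$ is negligible. We may therefore discard $O(\rho)$ terms from drifts.

By (5), Lemma 2(i) applies to every process that changes only at arrivals and transfers, and by bounded amounts. Each arrival or transfer changes $f$ by $O(1/N)$.

*Step 1: Averaging over the list.* By (F1), a club member serves an outsider only if it is legacy or stale, and a legacy member always does. A given outsider thus receives pieces from the club at rate

$$
\mu f+O\big((Y+S)/N\big).\tag{9}
$$

Any given peer receives pieces from outsiders at rate $O(Y/N)$. Also, piece $k$ is strictly the rarest, because $Y<N/2$.

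Let $\xi$ be the state of the actual list, including the classes of the listed peers. Let $G_f$ be the generator of the list chain in which each arrival is also marked legacy with probability $\varepsilon$. We keep the notation $\nu_f$ for its stationary law. By the preceding paragraph, the transition rates of $\xi$ differ from those of $G_f$ by $O(\rho)$.

Let $\phi(\xi,f)$ be Lipschitz in $f\in[a_0/4,1]$, and let $\bar\phi(f)$ be its mean under $\nu_f$. The Poisson equation $G_fg=\bar\phi(f)-\phi(\cdot,f)$ has a unique solution that vanishes at the all-vacant state. The nonsingular linear systems determining $\nu_f$ and $g$ have matrices affine in $f$. Hence $\nu_f$ and $g$ are bounded and Lipschitz in $f$, and

$$
D\,g(\xi,f)=\bar\phi(f)-\phi(\xi,f)+O(\rho).
$$

Since $g$ is bounded, Lemma 2(i) gives

$$
\int_0^t\phi(\xi,f)\,ds\simeq\int_0^t\bar\phi(f)\,ds.\tag{10}
$$

*Step 2: Refusals by infected peers.* Let $\zeta\le\mu Y$ be the rate at which infected peers refuse to serve club members. By (F2), the refusing peer has a profile other than $A$ in its record. It has also been an outsider since its arrival or since time 0.

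Each refusal is therefore either one of the first two contacts of an initial outsider, or one of the two contacts that an outsider makes just after contacting an outsider. Contacts between outsiders have intensity $\mu Y^2/N\le\mu\min(Y,\rho)$, so their number is negligible by Lemma 2(i). The number of refusals is then negligible. By Lemma 2(i) again, so is $\int_0^t\zeta\,ds$.

*Step 3: The population.* Let $I$ be the number of infected peers, and let $Q$ be the total number of pieces they lack. Put

$$
H=N-I-Q/f.
$$

Then $H-N=O(Y)$, so $H\simeq N$. The jumps of $H$ are bounded. Its drift has the following contributions.

- Arrivals contribute $\lambda$.
- Changes in the factor $1/f$ contribute $O(Y(1+Y)/N)$.
- Transfers between outsiders contribute $O(Y^2/N)$.
- Uploads from infected peers to club members contribute $-\mu I+\zeta+O(\rho)$.
- Each upload from a club member to an infected peer adds $1/f$. By (9), these uploads contribute $\mu I+O(\rho)$.
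- The seed contributes $-U_sv_f(\xi)+O(Y/N)$, by the definition of $v_f$.

Uploads from the club to uninfected peers do not change $H$. The terms $\mu I$ cancel, leaving

$$
DH=\lambda-U_sv_f(\xi)+\zeta+O(\rho).
$$

Lemma 2(i), Step 2 and (10) now give (7).

*Step 4: The legacy fraction.* Give a peer weight $1-a$ if it is legacy and $-a$ otherwise, so that $Z_a$ is the total weight. Let $Z_a'$ be the total weight of the uninfected peers that are off the list. Then $Z_a'-Z_a=O(1+Y)$, so $Z_a'\simeq Z_a$. The process $Z'_a$ changes in two ways.

First, an uninfected peer may be pushed off the list. The resulting drift is a function of $\xi$. Classes do not affect the transitions of the list chain, so its $\nu_f$-mean is $(\varepsilon-a)\alpha(f)$, where

$$
\alpha(f)=\lambda\,\nu_f(\text{slot $r$ holds an uninfected peer})\ge\alpha_0.
$$

The inequality holds because slot $r$ contains an uninfected peer whenever the seed has been silent since that peer arrived. For $r=0$ an arrival is immediately off the list, and $\alpha(f)=\lambda$.

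Second, an uninfected peer off the list may receive piece $k$. For outsiders this happens at total rate $O(\rho)$. Let $\beta\le U_s+\mu Y$ be the total rate for club members. All club members off the list are served at the same rate, since an uploader's decision depends on its target only through the profile. Their mean weight is $f-a+O((1+Y)/N)$. The drift from this second kind of change is thus $-\beta(f-a)+O(\rho)$.

By Lemma 2(i) and (10),

$$
Z_a(t)=Z_a(0)+\int_0^t\big[(\varepsilon-a)\alpha(f)-\beta(f-a)\big]\,ds+\Delta(t),
$$

with $\Delta$ negligible. Let $a\le\varepsilon$ and $\Delta^*(t)=\sup_{s\le t}|\Delta(s)|$. Whenever $Z_a\le0$, the integrand is at least $(\varepsilon-a)\alpha_0\ge0$.

If $Z_a\le0$ throughout $[0,t]$, then $Z_a(t)\ge Z_a(0)+(\varepsilon-a)\alpha_0t-\Delta^*(t)$. Otherwise, the integral is nondecreasing after the last time in $[0,t]$ at which $Z_a$ is positive, so $Z_a(t)\ge-2\Delta^*(t)$. This proves the first line of (8). The second is symmetric. ∎

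**Proof of part (c):**

**Case 1:** $\lambda>\Theta(\varepsilon)$, with $r\ge0$.

Start from a one club of $n$ peers, of which $\lceil\varepsilon n\rceil$ are legacy. Such a state is reachable from the empty state. A legacy peer arrives and obtains the common pieces from the seed, $n-1$ more peers arrive, and the first peer serves them all.

Take $a_0=\varepsilon$ and $c=\frac12\min\{1,\lambda-\Theta(\varepsilon)\}$. By (8) with $a=\varepsilon$, we have $\sup_{t\le\tau}|f-\varepsilon|\to0$ in probability. Since $\Theta$ is continuous, (7) gives

$$
N(t)\simeq n+(\lambda-\Theta(\varepsilon))t\ge2c(n+t).
$$

Also $Y$ is negligible. So w.h.p. none of the conditions in (6) can hold at a finite $\tau$, which means that $\tau=\infty$ w.h.p.

The empty state is therefore transient. Every state leads to it, so all states are transient. There are finitely many states for each value of $N$, and hence $N(t)\to\infty$ almost surely.

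**Case 2:** $\lambda<\Theta(\varepsilon)$, with $r\ge1$.

Take $T$ and $\delta$ from Lemma 1, and put $a_0=\min(\delta,\varepsilon)$. Choose $\eta\in(0,\varepsilon/2)$ and $\gamma>0$ so that $\Theta(f)\ge\lambda+\gamma$ for all $f\le1$ with $|f-\varepsilon|\le2\eta$. Set

$$
t_1=\frac1{\eta\alpha_0},\qquad T'=t_1+\frac{2+\lambda t_1}{\gamma},\qquad c=\frac1{4k(1+T')}.
$$

Consider a $\delta$-clogged sequence, with the pieces relabeled so that the club lacks piece $k$. The following statements hold w.h.p.

By (8) with $a=a_0$, we have $f\ge3a_0/4$ on $[0,\tau]$. Since $Y$ is negligible, only the first condition of (6) can hold at $\tau$. By (8) with $a=\varepsilon\pm\eta$, we have $|f-\varepsilon|\le2\eta$ for $t_1n\le t\le\tau$. Counting arrivals gives $N(t_1n)\le(1+\lambda t_1)n+o(n)$. If $\tau>T'n$, then (7) would imply

$$
N(T'n)\le(1+\lambda t_1)n-\gamma(T'-t_1)n+o(n)=-n+o(n),
$$

which is impossible. Hence w.h.p. $\tau\le T'n$ and $W(\tau)\le kc(1+T')n=n/4$.

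Put $\tau'=\tau\wedge T'n$. The variable $W(\tau')/n$ is at most $k(1+X_n/n)$, where $X_n$ is Poisson with mean $\lambda T'n$. These variables are uniformly integrable, so $\limsup_n\mathbb EW(\tau')/n\le1/4$. Since $W(0)\ge n$, for large $n$ we obtain

$$
\mathbb EW(\tau')\le W(0)-\frac n2\le W(0)-\frac{1+\mathbb E\tau'}{2(1+T')}.\tag{11}
$$

Let $\gamma_0=1/(2(1+T'))$. If infinitely many states admitted no bounded stopping time satisfying (2), they would contain a convergent sequence. If that sequence is $\delta$-clogged, it contradicts (11). If it is not, it contradicts Lemma 1 and (1), as in parts (a) and (b). The Foster–Lyapunov Proposition gives stability. ∎

### D. Proof of the Corollary

The function $v_\varepsilon$ is largest when the first listed peer is empty, where it equals $\Lambda/U_s$. Hence $\Theta(\varepsilon)\le\Lambda$, and the network is transient for $\lambda>\Lambda$. For stability, put $b=U_s+\varepsilon\mu$.

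**Case 1:** $3b\le\lambda\le\Lambda-4b$.

Slot 1 holds an empty peer with stationary probability $\lambda/(\lambda+b)$. In every state, $v_\varepsilon\ge-1/\varepsilon\ge-2\Lambda/U_s$. Therefore

$$
\Theta(\varepsilon)\ge\Lambda\,\frac{\lambda-2b}{\lambda+b}.
$$

The function $\Lambda(\lambda-2b)-\lambda(\lambda+b)$ is concave in $\lambda$ and equals $b(\Lambda-12b)$ at both ends of the interval. For small $\varepsilon$ it is thus positive on the interval, and so $\Theta(\varepsilon)>\lambda$.

**Case 2:** $U_s/k\le\lambda\le3(U_s+\mu)$.

The quantity $\varepsilon\Theta(\varepsilon)$ extends to $\varepsilon=0$ and is jointly continuous in $(\lambda,\varepsilon)$. Let $Q_0$ be the number of pieces missing from the infected peers in the list chain. By the definition of $v_f$, the value of $\varepsilon\Theta(\varepsilon)$ at $\varepsilon=0$ is the seed's contribution to the drift of $Q_0$, averaged under $\nu_0$.

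When $f=0$, the only other change in $Q_0$ is the decrease caused by dropping an infected peer from the list. This happens at a positive stationary rate. The total stationary drift is zero, so the seed's contribution is positive. By compactness, $\Theta(\varepsilon)\to\infty$ as $\varepsilon\to0$, uniformly over this range of $\lambda$.

**Case 3:** $\lambda<U_s/k$.

Whenever $N>0$ we have $DW\le k\lambda-U_s<0$, so the network is stable. ∎

### E. Proof of the Converse Theorem

Choose $\eta\in(0,1)$ such that $\gamma=\varepsilon\lambda-(1+\eta)\kappa U_s>0$.

*Step 1: A large one club persists.* Start from a one club of $n$ peers, at least half of them legacy. The initial state, the earlier history and the protocol may all vary with $n$. Let $L$ be the number of legacy club members, and put $c=\frac12\min\{\frac12,\gamma\}$. Let $\tau$ be the first time at which

$$
L(t)\le c(n+t),\qquad N(t)\ge2(n+\lambda t),\qquad\text{or}\qquad 2kY(t)\ge\eta L(t).\tag{12}
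$$

Before $\tau$ we have $L/N\ge c/(2+2\lambda)$. By Lemma 2(iii), $Y$ is light and negligible.

As before, let $Q$ be the total number of pieces missing from infected peers. Define

$$
Z=\#\{\text{uninfected legacy peers}\}-(1+\eta)Q.
$$

In the anonymous case, count each empty peer as $\varepsilon$ in the first term, and draw its class when it receives its first piece. In every case $Z-L=O(Y)$.

Arrivals contribute $\varepsilon\lambda$ to $DZ$. Transfers act on $Z$ as follows.

- A common piece given to an uninfected peer leaves $Z$ unchanged in conditional mean.
- A common piece given to an infected peer raises $Z$ by $1+\eta$.
- Piece $k$, given to a peer that lacks $m$ pieces, lowers $Z$ by at most $1+(1+\eta)(m-1)\le(1+\eta)m$.
- For a club member, this last decrease is 1 if the member is legacy and 0 otherwise.

A seed upload therefore lowers $Z$ by at most $(1+\eta)\kappa$ in conditional mean. This is immediate for $\kappa=k$. In the anonymous case, an empty target costs at most $\varepsilon+(1+\eta)(k-1)$, and every other target has $m\le k-1$. For a seed that picks a uniformly random useful piece, piece $k$ is chosen with probability $1/m$.

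Now consider one infected peer. Its contacts are uniform, so whatever the protocol decides, its uploads lower $Z$ at rate at most $\mu(L+2kY)/N$. It must accept the offers of legacy club members, which raise $Z$ at rate $(1+\eta)\mu L/N$. Before $\tau$, the second rate is at least the first.

It follows that $DZ\ge\gamma$ before $\tau$. By (5) and Lemma 2(i), up to negligible terms,

$$
L(t)\ge n/2+\gamma t\ge2c(n+t)\qquad\text{and}\qquad N(t)\le n+\lambda t .
$$

Since $Y$ is negligible, w.h.p. none of the conditions in (12) can hold at a finite $\tau$. The sequence of protocols and initial conditions was arbitrary. So there is $n_0$ such that $\mathbb P(\tau=\infty)\ge1/2$ for all of them whenever $n\ge n_0$. On this event, $N(t)>ct$ for all $t$.

*Step 2: No protocol avoids such a club.* Start from any state. If almost surely no legacy peer ever holds $k-1$ pieces, then no legacy peer ever leaves, and $\liminf_{t\to\infty} N(t)/t\ge\varepsilon\lambda$.

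Otherwise, with positive probability there is a first time at which a legacy peer $u$ holds $k-1$ pieces. Let $n_1$ be the population at that time. With positive conditional probability, the next events are the arrivals of $\max(n_0,n_1)$ legacy peers, followed by contacts in which $u$ gives every other peer all the pieces of $u$ that it lacks. The protocol has no control over these events.

Peers holding the remaining piece then leave. The others form a one club of at least $n_0$ peers, at least half of them legacy. After relabeling the pieces, Step 1 completes the proof. ∎
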